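\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\code}{\operatorname{code}}
\newcommand{\own}{e^{\mathrm{own}}}
\newcommand{\opp}{e^{\mathrm{opp}}}

\title{Finite Equilibrium Sets and Equilibrium Pay-offs\\ of Games over a Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every connected undirected graph with at least two vertices, we determine which finite relations arise, up to renaming each player's strategies, as the entire set of mixed Nash equilibria of a finite game over that graph. If the graph has an odd cycle, the nonempty relations that arise are described by two elementary axioms. For bipartite graphs we add a third axiom, of topological origin, and prove that the three are complete. For the same graphs, and with no restriction on the number of equilibria, we also determine all possible sets of equilibrium pay-offs. The known characterizations for two players and for three or more players are the cases of a complete graph.
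\end{abstract}

\section{Introduction}

\noindent{\bf Equilibrium Tables.}
In the parity game of Harjes and Naumov~\cite{hn}, players $a$, $b$, $c$ name one bit each and are paid when the sum is even. The pure equilibria are the rows of Table~\ref{parity}. Any two entries of a row determine the third, which is expressed by functional dependence statements such as $a,b\rhd c$.

\begin{table}[ht]
\centering
\begin{tabular}{ccc}
$a$&$b$&$c$\\ \hline
0&0&0\\ 0&1&1\\ 1&0&1\\ 1&1&0
\end{tabular}
\caption{Parity Table}\label{parity}
\end{table}

This dependence disappears once mixed strategies are allowed. If $a$ and $b$ toss fair coins, then everybody is indifferent, whatever $c$ does. Is there another game whose \emph{complete} list of equilibria is Table~\ref{parity}, with the symbols of each column standing for distinct mixed strategies? The same can be asked about any table. Functional dependence, interchangeability, and what one player can infer about another are all properties of this table. To know the possible tables is therefore to know all laws that these notions obey.

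\medskip
\noindent{\bf Dependency Graphs.}
In a game over a graph~\cite{kls}, the players are the vertices, and each is affected only by his neighbors. Harjes and Naumov asked what the graph alone implies about the equilibria. They answered this for pure equilibria and for Boolean combinations of functional dependence statements. We answer it for mixed equilibria and for all properties of the table at once, provided that the table is finite. Finiteness is the typical case: it can be achieved by adding almost any constants to the pay-offs of the pure strategies, which does not change the graph (compare~\cite{harsanyi}).

Two conditions on a finite table are easily seen to be necessary. \emph{Locality} says that a row belongs to the table if it looks right around every vertex. \emph{Isolation} says that no two rows differ in exactly one column. Our main result, Theorem~\ref{main}, concerns connected graphs with at least two vertices. If the graph has an odd cycle, then every nonempty finite table with these two properties is the entire equilibrium set of a game. For bipartite graphs this can fail, already on the path with four vertices. We identify the missing condition, the \emph{Anchor} axiom, and prove that no further condition is needed.

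The new condition is not local. There is a table that cannot occur over a path, but can occur once a triangle is attached at any distance, even though the added players use the same strategies in all equilibria.

\medskip
\noindent{\bf Pay-offs.}
Theorem~\ref{payoffs} describes the sets of equilibrium pay-off vectors over the same graphs, now for all finite games. With an odd cycle, every nonempty compact semialgebraic set occurs. Over a bipartite graph, exactly the finite unions of products of such sets occur, with one factor for each side; for a star, the factor of the leaves must be a polytope. For instance, the segment $\{(t,\dots,t)\mid 0\le t\le 1\}$ occurs if and only if the graph has an odd cycle.

\medskip
The closest earlier results impose no graph. Lehrer, Solan, and Viossat~\cite{lsv} proved that the equilibrium pay-off sets of two-player games are the nonempty finite unions of rectangles. Vigeral~\cite{vigeral} proved that with three or more players they are the nonempty compact semialgebraic sets, and obtained related results on sets of equilibria. These two characterizations are Theorem~\ref{payoffs} for complete graphs. Other universality theorems describe the totally mixed equilibria~\cite{datta}, one component of equilibria~\cite{bv}, or a projection that forgets auxiliary players~\cite{levy,vv}.

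Theorem~\ref{main} needs a different kind of control. No player, edge, or equilibrium may be added. Moreover, no player may store information about the others, since this would split one symbol of his column into several. Our tools adapt the arithmetic gadgets and the simulation of many agents by one player from~\cite{dgp,ey}, as well as Robbins's idea~\cite{robbins} of prescribing a fixed point set by pulling every other point towards one of its members. The proof that the Anchor axiom is sound uses a theorem of Wu and Jiang~\cite{wj}. It is related to the work of Jansen~\cite{jansen} and Norde~\cite{norde} on quasi-strict equilibria of two-player games.

\section{Syntax and Semantics}

Throughout, $\Gamma=(V,E)$ is a finite connected simple undirected graph with $|V|\ge 2$, and $Adj(v)$ is the set of neighbors of $v$. If $\Gamma$ is bipartite, its two \emph{sides} are denoted by $U$ and $W$.

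\begin{definition}
A game over $\Gamma$ has the set of players $V$, a nonempty finite set of pure strategies for each player, and real pay-offs. The pay-off of $v$ depends only on the strategies of $v$ and of the players in $Adj(v)$. The set of all mixed Nash equilibria of a game $G$ is denoted by $NE(G)$.
\end{definition}

A \emph{relation} is a set $R$ of tuples $\mathbf t=\langle t_v\rangle_{v\in V}$. The elements of $L_v=\{t_v\mid \mathbf t\in R\}$ are the \emph{labels} of $v$, and the elements of $\prod_v L_v$ are \emph{profiles}. The statement $A\rhd B$ holds in $R$ if any two tuples of $R$ that agree on $A$ also agree on $B$. Note that $NE(G)$ is a relation whose labels are mixed strategies.

\begin{definition}
Two relations are isomorphic if there are bijections between their sets of labels, one for each player, that carry the first relation onto the second. A relation is realizable over $\Gamma$ if it is isomorphic to $NE(G)$ for some game $G$ over $\Gamma$.
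\end{definition}

A \emph{view} of $v$ is an element of $\prod_{w\in Adj(v)}L_w$. We write $\mathbf t^v$ for the restriction of a profile $\mathbf t$ to $Adj(v)$. The replies to a view $p$ that occur in $R$ form the set
$$R_v(p)=\{t_v\mid \mathbf t\in R,\ \mathbf t^v=p\}.$$

\section{Axioms}

The third axiom below uses the following notion.

\begin{definition}\label{anchor}
Let $\Gamma$ be bipartite and $\mathbf r\in R$. Let $Q$ be the set of tuples of $R$ that agree with $\mathbf r$ on all of $U$ or on all of $W$. Put
$$I_v=\{q_v\mid \mathbf q\in Q\},\qquad D_v=\bigcup_{\mathbf q\in Q}R_v(\mathbf q^v),$$
$$B_v(p)=\begin{cases}R_v(p)\cup D_v&\text{if }R_v(p)\cap I_v\ne\varnothing,\\ R_v(p)&\text{otherwise.}\end{cases}$$
The tuple $\mathbf r$ is an anchor if $R$ contains every profile $\mathbf t$ such that $t_v\in B_v(\mathbf t^v)$ for all $v$.
\end{definition}

Note that $r_v\in I_v\subseteq D_v$. Informally, a label in $I_v$ mixes all pure strategies that appear in the labels of $D_v$. Wherever it is a best reply, so is every label in $D_v$.

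\begin{enumerate}
\item Locality: $R$ contains every profile $\mathbf t$ such that $t_v\in R_v(\mathbf t^v)$ for all $v$.
\item Isolation: $V\setminus\{v\}\rhd v$ for each $v\in V$.
\item Anchor: if $\Gamma$ is bipartite, then $R$ has an anchor.
\end{enumerate}

In database terms, Locality is a join dependency. It allows the splicing of equilibria on which the Contiguity axiom of~\cite{hn} is based. For a finite relation, all three axioms can be checked by inspection.

\begin{theorem}\label{main}
Let $\Gamma$ be connected with at least two vertices. A finite relation is realizable over $\Gamma$ if and only if it is nonempty and satisfies the Locality, Isolation, and Anchor axioms.
\end{theorem}

We will often use Isolation in the following form: if a product of nonempty sets, one for each player, is contained in $R$, then all these sets are singletons.

\section{Examples}

\begin{proposition}
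Let $R$ be a subgroup of a product $\prod_{v\in V}A_v$ of finite abelian groups. If $R$ satisfies Locality and Isolation, then it is realizable over $\Gamma$.
\end{proposition}
\begin{proof}
By Theorem~\ref{main}, it is enough to show that $\mathbf 0$ is an anchor when $\Gamma$ is bipartite. Each nonempty set $R_v(p)$ is a coset of $K_v=R_v(\mathbf 0^v)$. If $\mathbf q\in Q$, then $q_v=0$ or $\mathbf q^v=\mathbf 0^v$. In both cases $R_v(\mathbf q^v)=K_v$. Thus $I_v\subseteq D_v=K_v$. A coset that meets $I_v$ equals $K_v$, so $B_v=R_v$, and Locality applies.
\end{proof}

For example, Table~\ref{parity} is realizable over the path $a$--$b$--$c$. So is the relation $\{(0,0,0),(1,0,1)\}$, in which $a$ determines $c$ through a player whose strategy never changes.

\begin{proposition}\label{noanchor}
Over the path $a$--$b$--$c$--$d$ there is a relation with sixteen tuples that satisfies Locality and Isolation but has no anchor.
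\end{proposition}
\begin{proof}
Let $R$ consist of the tuples in which $t_b=(x_0,x_1)$ and $t_c=(k,s)$ are arbitrary pairs of bits, and
$$t_a=x_k\oplus s,\qquad t_d=(t_b,t_c).$$
The first equation involves only $b$ and his neighbors, and the second only $c$ and his neighbors. Thus Locality holds. Distinct tuples differ at $d$ and also at $b$ or $c$, so Isolation holds.

Take any $\mathbf r\in R$, with $r_b=(x_0,x_1)$ and $r_c=(k,s)$. Let $\ell$ be $r_b$ with the bit $x_{1-k}$ flipped. Then $\ell\in R_b(\mathbf r^b)\subseteq D_b$. Consider the profile
$$t_a=x_{1-k},\qquad t_b=\ell,\qquad t_c=(1-k,0),\qquad t_d=(t_b,t_c).$$
Since $r_b\in R_b(\mathbf t^b)\cap I_b$, we have $t_b\in B_b(\mathbf t^b)$. Every pair of labels of $a$ and $b$ occurs in $R$, and so does the triple $(t_b,t_c,t_d)$. Hence $t_v\in R_v(\mathbf t^v)$ for $v=a,c,d$. But $\mathbf t$ violates the first equation. Therefore, $\mathbf r$ is not an anchor.
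\end{proof}

Now join $d$ to a new triangle by a path of any length, and give each new player a single label. Locality and Isolation still hold. By Theorem~\ref{main}, the relation of Proposition~\ref{noanchor} becomes realizable.

\section{Soundness}

In this section $G$ is a game over $\Gamma$ such that $R=NE(G)$ is finite. By Nash's theorem, $R$ is nonempty.

\begin{lemma}[locality]
The relation $R$ satisfies Locality.
\end{lemma}
\begin{proof}
Every element of $R_v(p)$ is a best reply to $p$.
\end{proof}

\begin{lemma}[isolation]
The relation $R$ satisfies Isolation.
\end{lemma}
\begin{proof}
The inequalities that define an equilibrium are affine in the strategy of any one player. If two equilibria differed only at $v$, the whole segment between them would consist of equilibria.
\end{proof}

An equilibrium $\mathbf r$ is \emph{essential} if, for every neighborhood of $\mathbf r$, all games with the same strategy sets and sufficiently close pay-offs have an equilibrium in that neighborhood. Wu and Jiang~\cite{wj} proved that a finite game with finitely many equilibria has an essential one.

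Suppose that $\Gamma$ is bipartite. We write a mixed profile as $(x,y)$, where $x$ belongs to side $U$ and $y$ to side $W$, and we take the strategy sets of different players to be disjoint. Let $S(x)$ be the set of pure strategies used in $x$, and let $BR(x)$ be the set of pure best replies of the players in $W$ to $x$. Define $S(y)$ and $BR(y)$ symmetrically. Then
\begin{equation}\label{ne}
(x,y)\in NE(G)\quad\Longleftrightarrow\quad S(x)\subseteq BR(y)\ \text{ and }\ S(y)\subseteq BR(x).
\end{equation}

\begin{lemma}\label{supports}
If $(x^0,y^0)$ is essential and $(x^0,y)\in NE(G)$, then
$$S(y)=S(y^0)=BR(x^0)\qquad\text{and}\qquad BR(y)=S(x^0).$$
\end{lemma}
\begin{proof}
We use games $G_\varepsilon$ over $\Gamma$ that tend to $G$ as $\varepsilon\downarrow 0$ and differ from $G$ only in the pay-offs of side $W$. The symbol $BR$ always refers to $G$. Such games have equilibria $(x_\varepsilon,y_\varepsilon)\to(x^0,y^0)$. For small $\varepsilon$ we have $S(x^0)\subseteq S(x_\varepsilon)\subseteq BR(y_\varepsilon)$ and, by continuity, $S(y_\varepsilon)\subseteq BR(x^0)$. Thus $(x^0,y_\varepsilon)\in NE(G)$. Since $NE(G)$ is finite, for all small $\varepsilon$,
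\begin{equation}\label{frozen}
y_\varepsilon=y^0\qquad\text{and}\qquad S(x_\varepsilon)\subseteq BR(y^0).
\end{equation}

We first prove that $S(y)=BR(x^0)$ under the additional assumptions
\begin{equation}\label{extra}
S(y)\subseteq S(y^0)\qquad\text{and}\qquad BR(y^0)\subseteq BR(y).
\end{equation}
Suppose that $j\in BR(x^0)\setminus S(y)$. Let $G_\varepsilon$ give the owner of $j$ a bonus $\varepsilon$ for playing $j$. By (\ref{frozen}) and (\ref{extra}), the strategies in $S(y)$ are optimal against $x_\varepsilon$ in $G_\varepsilon$. They carry no bonus, so $S(y)\subseteq BR(x_\varepsilon)$ and $j\notin BR(x_\varepsilon)$. In particular, $x_\varepsilon\ne x^0$. Also $S(x_\varepsilon)\subseteq BR(y)$. Hence the profiles $(x_\varepsilon,y)$ are equilibria of $G$ that tend to $(x^0,y)$ and differ from it. This contradicts finiteness.

Assumptions (\ref{extra}) hold for $y=y^0$. Thus $S(y^0)=BR(x^0)$ and, exchanging the sides, $S(x^0)=BR(y^0)$. By (\ref{ne}), assumptions (\ref{extra}) now hold for every equilibrium $(x^0,y)$. This proves the first assertion.

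Finally, suppose that $i\in BR(y)\setminus S(x^0)$, and let $v$ be the owner of $i$. Let $\varphi_\varepsilon(x)$ be $x$ with $x_v$ replaced by $(1-\varepsilon)x_v+\varepsilon i$. Define $G_\varepsilon$ by evaluating the pay-offs of side $W$ against $\varphi_\varepsilon(x)$ instead of $x$. By (\ref{frozen}),
$$S(y)=S(y^0)\subseteq BR(\varphi_\varepsilon(x_\varepsilon)),\qquad S(\varphi_\varepsilon(x_\varepsilon))\subseteq S(x^0)\cup\{i\}\subseteq BR(y).$$
So the profiles $(\varphi_\varepsilon(x_\varepsilon),y)$ are equilibria of $G$. They tend to $(x^0,y)$ and differ from it because they use $i$. This is again a contradiction.
\end{proof}

\begin{lemma}[anchor]
If $\Gamma$ is bipartite, then every essential equilibrium $\mathbf r$ is an anchor of $R$.
\end{lemma}
\begin{proof}
Let $\mathbf q\in Q$. By Lemma~\ref{supports} and its symmetric version, both the support of $q_v$ and the set of pure best replies to $\mathbf q^v$ equal the support $T$ of $r_v$. Thus labels in $I_v$ have support $T$, and labels in $D_v$ have support within $T$. If $R_v(p)$ meets $I_v$, then all of $T$ is optimal against $p$, and hence so is all of $D_v$. Therefore, $B_v(p)$ always consists of best replies to $p$.
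\end{proof}

\section{Completeness}

\subsection{Agents and Registers}

It is convenient to let a player make several decisions separately.

\begin{definition}
In an agent game over $\Gamma$, each player owns finitely many agents. Each agent chooses a probability distribution on a nonempty finite set of moves. The state $\xi_v$ of player $v$ is the list of the distributions of his agents. A function is visible to $v$ if it is a polynomial in the states $\xi_w$, $w\in Adj(v)$, that is affine in each $\xi_w$ separately. Every move of an agent of $v$ has a pay-off visible to $v$.
\end{definition}

The \emph{value} of an agent is the largest pay-off of its moves. An agent is \emph{satisfied} if it uses only moves with this pay-off. An \emph{equilibrium} is a tuple of states at which all agents are satisfied.

\begin{lemma}\label{compile}
For each agent game over $\Gamma$ there are a game $G$ over $\Gamma$ and a bijection $\sigma\mapsto\xi$ from $NE(G)$ to the equilibria of the agent game such that
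\begin{enumerate}
\item $\xi_v$ is a fixed linear function of $\sigma_v$;
\item all equilibrium pay-offs in $G$ are zero;
\item if all agents have value zero in all equilibria, then the bijection is an isomorphism of relations.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $n\ge1$ be an upper bound on the total number of agents and let $\tau=1/(2n)$. For each agent, appoint a neighbor of its owner as its supervisor. The pure strategies of $v$ in $G$ are the moves of his agents, a strategy $check_k$ for each agent $k$ that he supervises, and a strategy $idle$.

For a mixed profile $\sigma$, let $m_k$ be the total probability of the moves of $k$, and let $\lambda_k$ be the probability of $check_k$. Let $\xi_v$ be the restriction of $\sigma_v/\tau$ to the moves. Choose $C$ such that $|f(\xi)|<C$ for every $\sigma$ and every pay-off $f$ of a move, and put $M=2n(2C+1)$. In $G$, the strategy $idle$ pays $0$, the strategy $check_k$ pays $\tau-m_k$, and a move of $k$ with pay-off $f$ pays
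$$f(\xi)-C+M\lambda_k.$$
These expressions are affine in the strategy of each neighbor, so they define a game over $\Gamma$.

Let $\sigma\in NE(G)$. If $m_k>\tau$, then $\lambda_k=0$, so all moves of $k$ are worse than $idle$, which is impossible. Thus $m_k\le\tau$ for all $k$. Consequently, every player puts probability at least $1/2$ on $idle$ and the checks. If $m_k<\tau$, then the supervisor of $k$ does not use $idle$, so $\lambda_{k'}\ge 1/(2n)$ for some $k'$. The moves of $k'$ then pay more than $1$. Hence their owner uses neither $idle$ nor a check, a contradiction.

So $m_k=\tau$ for all $k$. All checks pay $0$, and therefore every player has equilibrium pay-off $0$. It follows that $\xi$ is an equilibrium of the agent game and that
$$\lambda_k=(C-\text{value of }k)/M.$$
Conversely, for any equilibrium $\xi$ this formula gives $0<\lambda_k<1/(2n)$. Assigning $\tau\xi$ to the moves, $\lambda_k$ to the checks, and the remaining probability to $idle$ gives an equilibrium of $G$. If all values are zero, then the numbers $\lambda_k$ are constant, so $\sigma_v$ and $\xi_v$ determine each other.
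\end{proof}

A \emph{variable} with range $[\alpha_0,\alpha_1]$ and \emph{gain} $g$ is an agent with two moves $\alpha_0<\alpha_1$ that pay $\alpha_0g$ and $\alpha_1g$. We identify it with its mean. It is satisfied exactly when it equals $\alpha_1$ if $g>0$ and equals $\alpha_0$ if $g<0$. A \emph{quantity held by} $v$ is an affine function of $\xi_v$.

\begin{lemma}\label{register}
Let $A=V$ if $\Gamma$ has an odd cycle, and let $A$ be one of the sides otherwise. Let $q_1,\dots,q_k$ be quantities held by players of $A$. Let $g$ be a polynomial, assumed affine if $|A|=1$. One can add variables, including a variable $\rho$ owned by any prescribed player of $A$, with the following properties.

For any distributions of the old agents, exactly one setting of the new variables satisfies all of them. In this setting $\rho=g(q_1,\dots,q_k)$, and all new agents have value zero. If $g$ has no constant term and all $q_i$ are zero, then all new variables are zero.
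\end{lemma}
\begin{proof}
Let $f$ be visible to $w$ and let $v\in Adj(w)$. Choose $C>\max|f|$. Give $v$ a variable $\rho\in[-C,C]$ with gain $\kappa$, where $\kappa\in[-1,1]$ is a variable of $w$ with gain $f-\rho$. Suppose that both are satisfied. If $\rho<f$, then $\kappa=1$ and $\rho=C$, which is impossible. The case $\rho>f$ is symmetric. Thus $\rho=f$, and $\kappa=0$ because $\rho$ is interior. Conversely, this setting satisfies both agents with value zero.

This step copies a quantity along a walk of length two. Any two players of $A$ are joined by a walk of even length, so quantities can be copied throughout $A$. If $|A|\ge2$, then two distinct players of $A$ have a common neighbor, and the same step computes the product of quantities held by these two players. We compute the monomials of $g$ in this way, copy them to the prescribed player, and take their linear combination.
\end{proof}

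We say that $g(q_1,\dots,q_k)$ is \emph{stored} at that player, and we call the new variables \emph{registers}. The lemma holds for arbitrary distributions of the old agents. Hence the pay-offs of the old agents may themselves refer to stored quantities.

In the rest of this section $R$ is a nonempty finite relation that satisfies the axioms. By Lemma~\ref{compile}, it suffices to build an agent game whose set of equilibria is isomorphic to $R$ and in which all equilibrium values are zero.

\subsection{Graphs with an Odd Cycle}

\begin{lemma}
If $\Gamma$ has an odd cycle, then $R$ is realizable over $\Gamma$.
\end{lemma}
\begin{proof}
Fix $\mathbf r\in R$. Each player $v$ has a main agent whose moves are the labels in $L_v$ and one more move, $alarm$. Let $\alpha$ be the sum of the probabilities of $alarm$ over all players, and store $\alpha$ at every player. Let $\mu_v$ be the distribution of the view of $v$ when the main agents of his neighbors move independently and an alarm of $w$ is read as $r_w$. The move $alarm$ pays $-\alpha$. A label $\ell$ pays
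$$-\mu_v\{p\mid \ell\notin R_v(p)\}-\begin{cases}0&\text{if }\ell=r_v,\\ 2\alpha&\text{otherwise.}\end{cases}$$

Suppose that $\alpha>0$ in an equilibrium. Then each $v$ uses only $r_v$ and $alarm$. Hence $\mu_v$ is concentrated on $\mathbf r^v$, and $r_v$ is strictly better than $alarm$. Thus $\alpha=0$, a contradiction.

So $\alpha=0$ and $alarm$ pays $0$. Every label that $v$ uses therefore belongs to $R_v(p)$ for every view $p$ of positive probability. By Locality, the product of the supports is contained in $R$. By Isolation, the main agents play a single tuple of $R$. All registers are zero. Conversely, each tuple of $R$, with zero registers, is an equilibrium in which all values are zero.
\end{proof}

\subsection{Bipartite Graphs}

Let $\Gamma$ be bipartite. The previous construction fails for two reasons. Quantities cannot be copied from one side to the other. Also, by Lemma~\ref{supports}, some labels may have to be represented by mixtures that involve other labels.

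Fix an anchor $\mathbf r$, with the notation of Definition~\ref{anchor}. We describe the construction for one player $v$ and omit the subscript $v$ where possible; in particular, $r=r_v$. Define the sets of views
$$P=\{\mathbf q^v\mid \mathbf q\in Q\},\qquad Z=\{p\mid R_v(p)\cap I=\varnothing\},\qquad N(\ell)=\{p\mid \ell\notin B_v(p)\}.$$
By Definition~\ref{anchor}, the sets $P$ and $Z$ are disjoint, $B_v(p)=D$ for $p\in P$, and
\begin{equation}\label{views}
N(\ell)=Z\ \text{ if }\ell\in I,\qquad N(\ell)\subseteq Z\ \text{ if }\ell\in D,\qquad N(\ell)\supseteq P\ \text{ if }\ell\notin D.
\end{equation}

\medskip
\noindent{\bf Moves.}
The main agent of $v$ has three kinds of moves:
\begin{itemize}
\item a \emph{label move} $\ell$ for each $\ell\in L\setminus\{r\}$;
\item a \emph{test} $J$ for each $J\subseteq Z$;
\item an \emph{alarm} $(J,f)$ for each $J\subseteq Z$ and each $f$ in a finite family $F$ specified below.
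\end{itemize}
Tests and label moves in $D$ are called \emph{core moves}. Let $y(\ell)$ be the probability of the label move $\ell$, let $y(r)$ be the total probability of the tests, and let $\alpha_v$ be the total probability of the alarms.

Let $\delta_\ell\in\mathbb R^L$ be the unit vectors and let $d$ be the uniform distribution on $D$. Define a linear map on $\mathbb R^L$ by
$$\code(\delta_\ell)=\tfrac12\delta_\ell+\tfrac12 d\ \text{ if }\ell\in I,\qquad \code(\delta_\ell)=\delta_\ell\ \text{ otherwise}.$$
This map preserves the sum of the coordinates. It is invertible, since it is block triangular with a positive definite block on $I$ and the identity on the other labels. Put
$$x_v=\code^{-1}(y)+\alpha_v\delta_r.$$
The coordinates of $x_v$ sum to $1$ but may be negative. We will use three immediate facts. First, $x_v(\ell)=y(\ell)$ for $\ell\notin D$. Second, if $\alpha_v=0$ and $y$ vanishes on $I$, then $x_v=y$. Third, only core moves contribute to the coordinates of $x_v$ in $D\setminus\{r\}$.

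The signed measure $\mu(p)=\prod_{w\in Adj(v)}x_w(p_w)$ on views is visible to $v$. Let $\mu^+$ and $\mu^-$ be its positive and negative parts, and let $\nu$ be the total mass of $\mu^-$. We say that $\mu$ \emph{vanishes on} a set if it is zero at each element of that set. Fix $\beta\ge1$ that bounds $\sum_p|\mu(p)|$ and $\sum_\ell|x_v(\ell)|$ for all players and all distributions of the main agents. This bound does not depend on the families $F$.

\medskip
\noindent{\bf Errors.}
Choose a neighbor $v'$ of $v$. If $v$ is not alone on his side, choose $v'$ so that it has a neighbor $v''\ne v$. Player $v'$ owns the following agents on behalf of $v$.

The first is a \emph{balancer} with moves $J\subseteq Z$. Let $s_J$ be the total probability that the main agent of $v$ puts on the test $J$ and the alarms $(J,f)$. The balancer's move $J$ pays $2^{-|Z|}\sum_{J'}s_{J'}-s_J$. If $\pi$ is the balancer's distribution, put
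$$z_J=5\beta\,(2^{|Z|}\pi_J-1),\qquad\text{so that}\qquad \sum_Jz_J=0.$$
The other agents are variables $\eta_\ell\in[-1,1]$, one for each $\ell\in D\setminus\{r\}$.

The quantities $\alpha_v$, $z_J$, and $\eta_\ell$ are the \emph{errors of} $v$. Let $e_U$ be the vector of all errors that are \emph{held} on side $U$, and store its entries at every player of $U$. Do the same for $W$. From the viewpoint of $v$, let $\own$ be the vector of his side and $\opp$ that of the opposite side. Thus $\alpha_v$ is an entry of $\own$, while $z_J$ and $\eta_\ell$ are entries of $\opp$.

The gain of $\eta_\ell$ is
$$-\|\own\|_2^2\;x_v(\ell).$$
We make it visible to $v'$ by storing $\|\own\|_2^2$ at $v''$. If $v$ is alone on his side, this is not needed. Indeed, $v$ is then adjacent to all other players, Isolation gives $D=\{r\}$, and there are no variables $\eta_\ell$.

\medskip
\noindent{\bf Pay-offs.}
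Let $H$, $K$, $c$ be positive constants. The \emph{basic pay-offs} of the main agent are
$$\begin{array}{ll}
-\mu(N(\ell))&\text{for a label move }\ell\in D,\\[1mm]
-2c\,\mu(N(\ell))&\text{for a label move }\ell\notin D,\\[1mm]
z_J-2\mu(J)&\text{for a test }J,\\[1mm]
z_J-2\mu(J)+f&\text{for an alarm }(J,f).
\end{array}$$
The family $F$ consists of the functions $-3c\,\mu(X)\pm K\theta-c\,\mu(P)$, where $X$ is any set of views and $\theta$ is any entry of $\opp$.

To the basic pay-off of each move we add the \emph{control term} $H\sum_{\ell\in D\setminus\{r\}}\eta_\ell\,x(\ell)$, where $x$ is the constant vector that $x_v$ equals when this move is played with certainty. The control term is the same for all tests, and it is zero outside the core moves. Write $\|\cdot\|$ for the maximum norm. Taking $J=\varnothing$ shows that some alarm pays at least
\begin{equation}\label{alarm}
3c\,\nu+(K-1)\|\opp\|-c\,\mu(P).
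\end{equation}

It remains to choose the constants. Let $\beta'\ge1$ bound the absolute values of all errors and of the basic pay-offs of all core moves. The vector $\code(\delta_r)$ has support $D$. Hence there is $\gamma>0$ such that, for every player and every $\ell\in D$, both vectors
\begin{equation}\label{wiggle}
\delta_r\pm\gamma(\delta_\ell-\delta_r)
\end{equation}
arise as $x_v$ from mixtures of core moves. Neither $\beta'$ nor $\gamma$ depends on $H$, $K$, or $c$. Choose
$$H>2\beta'/\gamma,\qquad K>H\beta+2,\qquad c>(K+1)\beta'.$$

In the next three lemmas we fix an equilibrium of this agent game. ``Player $v$ uses a move'' refers to his main agent.

\begin{lemma}\label{balance}
If $v$ uses a test or an alarm, then $z_J-2\mu(J)$ is the same for all $J\subseteq Z$.
\end{lemma}
\begin{proof}
Only sets $J$ that maximize this expression can have $s_J>0$. Suppose that it is not constant. Then $s_{J_0}=0$ for some $J_0$, while $s_{J_1}>0$ for some maximizer $J_1$. The balancer prefers $J_0$ to $J_1$, so $z_{J_1}=-5\beta$. Thus the expression is at most $-3\beta$ at $J_1$. But $z_J\ge0$ for some $J$, and there the expression is at least $-2\beta$. This is a contradiction.
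\end{proof}

\begin{lemma}\label{local}
The following hold for every player $v$.
\begin{enumerate}
\item[(a)] If $v$ uses a label move $\ell\notin D$, then $\opp=0$ and $\mu$ vanishes on $N(\ell)$.
\item[(b)] If $\opp=0$ and $x_v(\ell)\ne0$, then $\mu$ vanishes on $N(\ell)$.
\item[(c)] If $\opp\ne0$ and $\alpha_v=0$, then $\mu(P)\ne0$.
\item[(d)] If $\own\ne0$, then $x_v(\ell)=0$ for all $\ell\in D\setminus\{r\}$.
\item[(e)] If $\mu$ is the unit mass at a view in $P$, then $v$ uses only core moves. If, in addition, $x_v=\delta_i$ for some $i\in I$, then all errors of $v$ are zero.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The move pays at most $2c\nu-2c\mu^+(N(\ell))$. By (\ref{views}), $\mu(P)\le\mu^+(N(\ell))$. Hence (\ref{alarm}) exceeds the pay-off of the move by at least
$$c\nu+(K-1)\|\opp\|+c\mu^+(N(\ell)).$$
Since the move is optimal, all three terms are zero.

(b) Here all $z_J$ and $\eta_\ell$ of $v$ are zero. A label move $\ell'\in D$ pays $\mu^-(N(\ell'))-\mu^+(N(\ell'))$, whereas the test $\{p\in N(\ell')\mid\mu(p)<0\}$ pays $2\mu^-(N(\ell'))$. Together with (a), this shows that $\mu$ vanishes on $N(\ell')$ for every label move $\ell'$ that is used. This settles the case $\ell\notin D$, as well as the case in which $\alpha_v=0$ and $y$ vanishes on $I$.

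In the remaining case $\ell\in D$, and $v$ uses a label move in $I$, a test, or an alarm. If he uses a label move in $I$, then $\mu$ vanishes on $Z$ by (\ref{views}). If he uses a test or an alarm, then Lemma~\ref{balance} gives $\mu(J)=\mu(\varnothing)=0$ for all $J\subseteq Z$. Either way, $\mu$ vanishes on $Z\supseteq N(\ell)$.

(c) A core move pays at most $2\nu+(1+H\beta)\|\opp\|$. If $\mu(P)=0$, this is strictly less than (\ref{alarm}). By (a), player $v$ would then use only alarms, contrary to $\alpha_v=0$.

(d) By the definition of the gains, $\eta_\ell=-\operatorname{sign}x_v(\ell)$ whenever $\ell\in D\setminus\{r\}$ and $x_v(\ell)\ne0$. Suppose that there is such an $\ell$. Then the expected control term is negative. So some core move that is used has a negative control term, and it pays less than $\beta'$. However, one of the two mixtures (\ref{wiggle}) has control term $H\gamma$ and pays at least $H\gamma-\beta'>\beta'$. This is a contradiction.

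(e) Now $\mu$ vanishes on $Z$, $\nu=0$, and $\mu(P)=1$. Consider the mixture of core moves that gives $x_v=\delta_r$ and uses all tests equally. It pays $0$. A label move outside $D$ pays $-2c$, and an alarm pays at most $(K+1)\beta'-c<0$. Thus only core moves are used, and $\alpha_v=0$.

If $x_v=\delta_i$ with $i\in I$, then $y=\code(\delta_i)$ has support $D$. In particular, a test is used. By Lemma~\ref{balance}, the numbers $z_J$ are equal, so they are zero. All tests now pay the same, and all label moves in $D$ are used. Hence all core moves are optimal. The mixtures (\ref{wiggle}) pay $\pm H\gamma\eta_\ell$, and therefore $\eta_\ell=0$.
\end{proof}

\begin{lemma}\label{noerror}
$e_U=0$ and $e_W=0$.
\end{lemma}
\begin{proof}
Suppose that both vectors are nonzero. By parts (a) and (d) of Lemma~\ref{local}, $x_v=\delta_{r_v}$ for every $v$. By (e), all errors are zero, a contradiction.

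By symmetry, it remains to exclude the case $e_U=0$, $e_W\ne0$. Each $v\in U$ then has $\alpha_v=0$, so $\mu_v(P_v)\ne0$ by (c). Every $w\in W$ is adjacent to such a player $v$. Hence $x_w(i)\ne0$ for some $i\in I_w$. By (b) and (\ref{views}), the measure $\mu_w$ vanishes on $Z_w$.

For each $v\in U$ choose any label $t_v$ with $x_v(t_v)\ne0$, and put $t_w=r_w$ for $w\in W$. For $v\in U$, part (a) gives $t_v\in D_v=B_v(\mathbf t^v)$. For $w\in W$, we have $\mu_w(\mathbf t^w)\ne0$, so $\mathbf t^w\notin Z_w$ and $t_w\in B_w(\mathbf t^w)$. Since $\mathbf r$ is an anchor, $\mathbf t\in R$, and thus $\mathbf t\in Q$.

By Isolation, there was only one way to choose $\mathbf t$. So $x_v=\delta_{t_v}$ for $v\in U$, and $\mu_w$ is the unit mass at $\mathbf t^w\in P_w$ for $w\in W$. By (d) and the first part of (e), $x_w=\delta_{r_w}$ for $w\in W$. Now $x_v=\delta_{t_v}$ for all $v\in V$, where $\mathbf t\in Q$. By the second part of (e), all errors are zero, a contradiction.
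\end{proof}

\begin{lemma}
If $\Gamma$ is bipartite, then $R$ is realizable over $\Gamma$.
\end{lemma}
\begin{proof}
Consider an equilibrium. By Lemma~\ref{noerror} and Lemma~\ref{local}(b), every profile $\mathbf t$ in the product of the supports of the vectors $x_v$ satisfies $t_v\in B_v(\mathbf t^v)$ for all $v$. Since $\mathbf r$ is an anchor, this product is contained in $R$. By Isolation, there is $\mathbf t\in R$ with $x_v=\delta_{t_v}$ for all $v$.

All errors and registers are zero. In particular, each balancer is uniform and therefore indifferent, so the tests of each player have equal probabilities. Finally, $y=\code(\delta_{t_v})$. Thus the state of $v$ and the label $t_v$ determine each other.

Conversely, let $\mathbf t\in R$ and consider the states just described. All moves of the balancers, of the variables $\eta_\ell$, and of the registers pay $0$. The measure $\mu_v$ is the unit mass at $\mathbf t^v$, so no move of a main agent pays more than $0$. If $t_v\notin I_v$, then $v$ uses only the label move $t_v$, which pays $0$ because $t_v\in R_v(\mathbf t^v)$. If $t_v\in I_v$, then $\mathbf t^v\notin Z_v$, so all core moves pay $0$, and $v$ uses no others. Hence these states form an equilibrium in which all values are zero. Lemma~\ref{compile} applies.
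\end{proof}

This completes the proof of Theorem~\ref{main}.

\section{Equilibrium Pay-offs}

In this section the number of equilibria is unrestricted. The \emph{pay-off set} of $G$ is the subset of $\mathbb R^V$ formed by the vectors of expected pay-offs at the elements of $NE(G)$. If $A$ is a side of a bipartite graph, call a subset of $\mathbb R^A$ \emph{admissible} if it is nonempty, compact, and semialgebraic and, in case the other side is a single player, is also a convex polytope.

\begin{theorem}\label{payoffs}
Let $\Gamma$ be connected with at least two vertices and let $X\subseteq\mathbb R^V$.
\begin{enumerate}
\item If $\Gamma$ has an odd cycle, then $X$ is the pay-off set of a game over $\Gamma$ if and only if it is nonempty, compact, and semialgebraic. The game $G$ can then be chosen so that the pay-off map is a homeomorphism from $NE(G)$ onto $X$.
\item If $\Gamma$ is bipartite, then $X$ is the pay-off set of a game over $\Gamma$ if and only if $X=\bigcup_{k=1}^m X_k\times Y_k$ for some $m\ge1$ and admissible sets $X_k\subseteq\mathbb R^U$ and $Y_k\subseteq\mathbb R^W$.
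\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Necessity.} A pay-off set is compact, nonempty by Nash's theorem, and semialgebraic by the Tarski--Seidenberg theorem. For a bipartite graph we repeat the usual two-player decomposition (compare~\cite{lsv}). By (\ref{ne}), the set $NE(G)$ is the union of the products
$$\{x\mid S(x)\subseteq T,\ T'\subseteq BR(x)\}\times\{y\mid S(y)\subseteq T',\ T\subseteq BR(y)\},$$
where $T$ and $T'$ range over sets of pure strategies of the two sides. On a nonempty product, the pay-off of $v\in U$ is the pay-off against $y$ of any fixed strategy of his in $T$. This is a polynomial in $y$ alone. If $|W|=1$, it is affine and the second factor is a polytope. The same holds with the sides exchanged. Thus each nonempty product yields a product of admissible sets.

\medskip
For sufficiency, it is enough to build an agent game and functions $h_v$, visible to $v$, such that $\langle h_v\rangle_{v\in V}$ ranges over exactly $X$ at the equilibria. Indeed, apply Lemma~\ref{compile} and add $h_v$ to all pay-offs of $v$. This does not change the equilibria. We also use the finiteness theorem of real algebraic geometry~\cite[Theorem~2.7.2]{bcr}: every closed semialgebraic set can be written with finitely many polynomials as
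\begin{equation}\label{basic}
\bigcup_i\bigcap_j\{x\mid p_{ij}(x)\ge0\}.
\end{equation}

\emph{Graphs with an odd cycle.} Write $X$ in the form (\ref{basic}) and fix $x^*\in X$. Give one player variables $x=\langle x_v\rangle_{v\in V}$ that range over a box with $X$ in its interior. Give him also variables $s_{ij}\in[0,C]$, where $C$ exceeds every $|p_{ij}|$ on the box. The gain of $s_{ij}$ is $-p_{ij}(x)-s_{ij}$. The gain of $x_v$ is $\phi\cdot(x^*_v-x_v)$, where $\phi=\prod_i\sum_js_{ij}$. Because $\Gamma$ has an odd cycle, these polynomials can be stored at a neighbor.

The variable $s_{ij}$ is satisfied exactly when $s_{ij}=\max(0,-p_{ij}(x))$. Hence in an equilibrium $\phi\ge0$, with equality exactly when $x\in X$. Suppose that $\phi>0$. If $x_v<x_v^*$, then $x_v$ has positive gain and is at the top of its range, which is impossible. The case $x_v>x_v^*$ is symmetric. Thus $x=x^*\in X$, contradicting $\phi>0$. So $x\in X$ in every equilibrium. Conversely, each $x\in X$ extends to exactly one equilibrium.

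Let $h_v$ be $x_v$, stored at a neighbor of $v$. The pay-off map of the resulting game is a continuous bijection from a compact set onto $X$, and hence a homeomorphism.

\medskip
\emph{Bipartite graphs.} Choose adjacent players $u\in U$ and $w\in W$. Give each an \emph{index agent} with moves $1,\dots,m$. Move $k$ pays minus the probability that the other index agent picks a number smaller than $k$. Move $1$ pays $0$. So both agents are satisfied exactly when no number used by either exceeds a number used by the other, that is, when both pick the same $k$ with certainty.

We now make $\langle h_v\rangle_{v\in U}$ range over $X_k$ when the index is $k$. If $W=\{w\}$, replace each move $k$ of $w$ by identical copies, one for each vertex of the polytope $X_k$. Let $h_v$ be the expected $v$-coordinate of the chosen vertex. The distribution over the copies is unconstrained, as required.

Suppose that $|W|\ge2$. For each $k$, write $X_k$ in the form (\ref{basic}) and put
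$$\psi(x,s)=\prod_i\sum_j\bigl(p_{ij}(x)-s_{ij}^2\bigr)^2.$$
The zero set of $\psi$ projects onto $X_k$. Choose a box whose interior contains a zero above each point of $X_k$, and fix one such zero $\zeta^*$. Give $w$ variables $\zeta=(x,s)$ that range over this box. The gain of a coordinate $\zeta_l$ is a variable $\kappa_l\in[-1,1]$ of $u$. The gain of $\kappa_l$ is $\psi(\zeta)(\zeta^*_l-\zeta_l)$, stored at $w$.

If $\psi(\zeta)>0$ and $\zeta_l<\zeta_l^*$ in an equilibrium, then $\kappa_l=1$ and $\zeta_l$ is at the top of its range, which is impossible. The case $\zeta_l>\zeta^*_l$ is symmetric. So $\psi(\zeta)>0$ would imply $\zeta=\zeta^*$, and therefore $\psi(\zeta)=0$. Conversely, every zero in the box, with all $\kappa_l=0$, satisfies these agents. Thus $w$ holds, for every $k$, a point $x^k$ that ranges freely over $X_k$. Let $h_v=\sum_k\pi_kx^k_v$, where $\pi$ is the distribution of the index of $w$, and store it at a neighbor of $v$.

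Treat the sets $Y_k$ in the same way, with the sides exchanged and with separate variables. Given the common index $k$, the two constructions do not constrain each other. Therefore, the equilibria with index $k$ yield exactly $X_k\times Y_k$.
\end{proof}

\section{Conclusion}

For a connected dependency graph with at least two vertices, we have described all finite sets of mixed equilibria up to isomorphism and all sets of equilibrium pay-offs. In particular, an isomorphism-invariant property holds for all games over the graph that have finitely many equilibria exactly when it holds for all nonempty finite relations satisfying the three axioms. The realizing games are in general degenerate and may have many more pure strategies than labels. We have not determined which finite relations persist under small changes of the pay-offs, or which infinite relations are realizable.

\end{document}
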